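# Universal Bags of Nodes without Most of the Spectrum: Trading Eigenvectors for Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bag-of-Nodes (BoN) network is universal on graphs when it receives the whole eigenvalue-aware spectral embedding (EASE). An implementation, however, keeps only $k$ eigenvectors and $b$ bits of each entry. How small can $k$ and $b$ be before universality is lost? We answer this for almost all graphs, up to constant factors. On $G(n,p)$, for $b$ up to $\log_2 n$ and above a mild lower bound, only the product matters: the threshold is $kb=\Theta(nh(p))$, where $h$ is the binary entropy. In particular, $\Theta(n/\log n)$ low-frequency eigenvectors are necessary and sufficient for almost all graphs at polynomial precision, even if the basis and the errors are adversarial. The proof rests on a new uncertainty principle with exponentially small failure probability. In contrast, some graphs are not determined by their top $n-24$ exact eigenpairs.

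## 1 Introduction

Spectral embeddings allow a graph network to do without message passing. The paper *Universal Graph Neural Networks without Message Passing* (Anonymous) gives each node its row of the EASE matrix $U\Lambda^{1/2}$, applies an MLP, sums over nodes, and applies a second MLP. The resulting model, UBoN, is universal because the full embedding determines the graph.

The model used in its experiments keeps only the top $k$ eigenvectors, at finite precision. The accompanying truncation bound treats the discarded spectrum as an error, and on a typical graph this bound is large for every $k<n$. But a graph is a discrete object, so the discarded spectrum may be forced by what remains. This leads to our question: **can the precision of the low frequencies substitute for the missing high frequencies, and at what rate?**

We show that it can, at the best possible rate up to a constant. The eigenvalues in EASE turn the eigenvector equation at a node into $k$ linear measurements of its adjacency row. These identify the row if no difference of two candidate rows is nearly orthogonal to the retained eigenvectors. The difficulty is that there are exponentially many candidates, and the measurement vectors depend on the graph being measured. We overcome it by showing that a random graph is approximately invariant under certain reflections, even on events of exponentially small probability. Our contributions are the following.

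- We prove an uncertainty principle for $G(n,p)$ that survives a union bound over all candidate neighborhoods (Theorem 1).
- We show that the threshold for universality on almost all graphs is $kb=\Theta(nh(p))$ (Theorem 2). Under arbitrary changes of basis and adversarial inverse-polynomial errors, it is $k=\Theta(nh(p)/\log n)$ (Theorem 3).
- We construct non-isomorphic graphs that share all but their last 24 eigenpairs (Theorem 4).

## 2 Related work

**Truncated Encodings.** Flora et al. (2026) give graphs that 1-WL separates but that $\Omega(n)$ eigenspace projections do not. For the question of determining the graph, Theorem 4 raises the obstruction to $n-O(1)$ eigenvectors, while Theorems 2 and 3 show that such obstructions are atypical. Nguyen-Cong et al. (2026) define recoverability from $k$ eigenvectors. They prove local recovery under a separation condition and support their global claim by a heuristic. To our knowledge, no earlier result recovers a typical dense graph exactly from $o(n)$ eigenvectors at polynomial precision.

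**Spectral Reconstruction.** De Castro et al. (2017) study recovery from a complete set of eigenspaces. Xiang (2026) shows that the generalized spectrum determines almost every graph. It is also folklore that one eigenpair determines an integer matrix with irreducible characteristic polynomial, by Galois conjugation. A few exact real numbers can therefore hold an entire graph, which is why we count bits.

**Eigenvectors of Random Matrices.** Eigenvector universality (Bourgade & Yau, 2017; Benigni & Lopatto, 2026) describes typical fluctuations of overlaps, whereas we need exponentially small probabilities. No-gaps delocalization (Rudelson & Vershynin, 2016) controls one eigenvector on many coordinates. We control one arbitrary vector against many eigenvectors. For Gaussian ensembles this follows from rotation invariance; see Gamboa et al. (2016) for the large deviations.

**Borrowed Ideas.** We use the measurement viewpoint of compressed sensing (Candès & Tao, 2005), the split into sparse and spread vectors (Rudelson & Vershynin, 2008), energy increments (Frieze & Kannan, 1999), and low-rank changes of measure (Guionnet & Husson, 2020). Theorem 4 uses a switching component, the classical device of discrete tomography.

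## 3 Preliminaries

Graphs are simple, have vertex set $[n]$, and have no isolated vertices. Node features play no role and are omitted. Let $A$ be the adjacency matrix and $D=\operatorname{diag}(d_i)$ the degree matrix. We put
$$\hat A=I+D^{-1/2}AD^{-1/2},$$
the positive semidefinite normalization used in the proofs of the UBoN paper. Its eigenvalues are $2=\lambda_1\ge\dots\ge\lambda_n\ge0$, with orthonormal eigenvectors $u_j$ and $u_1\propto D^{1/2}\mathbf 1$. Truncated EASE and its projector are
$$Z_k=[\sqrt{\lambda_1}u_1,\dots,\sqrt{\lambda_k}u_k],\qquad P_k=\sum_{j\le k}u_ju_j^{\mathrm T}.$$
Our statements hold for every choice of eigenbasis.

A BoN network is a map $Y\mapsto\mathrm{MLP}\big(\sum_i\mathrm{MLP}(Y_{i,:})\big)$. On a compact set of matrices closed under row permutations, these networks uniformly approximate every continuous invariant function (Zaheer et al., 2017).

Throughout, $G\sim G(n,p)$ with
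$$n^{-1/1000}\le p\le1/2,$$
and $n$ is large. We write $h(p)=-p\log p-(1-p)\log(1-p)$. The letters $c,C$ denote positive absolute constants, and "w.h.p." means with probability $1-o(1)$. Unmarked norms are Euclidean or operator norms.

**Definition 1.** *BoN is **almost universal** on a possibly random encoding if there are $\delta_n\to0$ with the following property. For every isomorphism-invariant $f$ and every $\varepsilon>0$, some BoN network applied to the encoding is within $\varepsilon$ of $f(G)$ with probability at least $1-\delta_n$.*

### 3.1 Limit of the existing truncation bound

For an $L$-Lipschitz target, Theorem 2 of the UBoN paper bounds the truncation error by $L\lambda_{k+1}\sqrt{n-k}+\varepsilon$. On $G(n,p)$, w.h.p. $\lambda_j=1+o(1)$ for all $j\ge2$ (Lemma 1). The bound is then about $L\sqrt{n-k}$, so it gives universality only at $k=n$.

## 4 Building universal bags from few bits

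Section 4.1 gives the uncertainty principle. Section 4.2 applies it to quantized embeddings, and Section 4.3 to embeddings in an arbitrary basis. Section 4.4 treats the worst case.

### 4.1 An uncertainty principle

A uniformly random $k$-dimensional subspace is exponentially unlikely to be almost orthogonal to a given vector. The low frequencies of a random graph behave in the same way, once a single exceptional event is removed.

**Theorem 1.** *Let $\alpha=k/n\in[n^{-1/1000},1/4]$. There is an event $\mathcal G$ of probability $1-o(1)$ such that, for every fixed unit vector $x\perp\mathbf 1$ and every $\eta\ge n^{-1/40}$,*
$$\mathbb P\big(\mathcal G\cap\{\|P_kx\|\le\eta\}\big)\le(C\eta/\alpha^3)^{ck}.$$

The event $\mathcal G$ does not depend on $x$, and $x$ need not be delocalized. We apply the theorem at precisions in the range
$$300\log_2(p^{-1}\log n)\le b\le\log_2n.\tag{1}$$
For constant $p$, this range starts at $O(\log\log n)$.

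**Corollary 1.** *Assume (1) and $kb\ge Cnh(p)$. W.h.p., for all nonempty $S,S'\subseteq[n]$ of size at most $2pn$, the vector $y=D^{-1/2}(\mathbf 1_{S'}/|S'|-\mathbf 1_S/|S|)$ satisfies*
$$\|P_ky\|\ge\tfrac12\,2^{-b/40}\|y\|.$$

Both statements are proved in Appendix A.2.

### 4.2 Quantized EASE

We store each column of EASE as an accurate scale factor and a coarsely rounded direction. The first column is stored through the degrees.

**Definition 2 ($(k,b)$-EASE).** *Round each entry of $U=[u_2,\dots,u_k]$, independently and without bias, to one of the two nearest multiples of $2^{-b}/\sqrt n$. Call the result $\tilde U$. Round $\Lambda=\operatorname{diag}(\lambda_2,\dots,\lambda_k)$ down to multiples of $n^{-3}$ to obtain $\tilde\Lambda$. Node $i$ receives $d_i$, the row $\tilde U_{i,:}$, and the shared list $\tilde\Lambda$.*

This encoding can be stored in $O(kb+\log n)$ bits per node.

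**Theorem 2.** *Assume (1).*

*(a) If $kb\ge Cnh(p)$, then w.h.p. $G$ is the unique minimizer of*
$$\|\hat A(G')\tilde U-\tilde U\tilde\Lambda\|_{\mathrm F}$$
*among graphs $G'$ with the given degrees. BoN is almost universal on $(k,b)$-EASE.*

*(b) If $kb\le cnh(p)$, then every function of $(k,b)$-EASE finds the isomorphism class of $G$ with probability $o(1)$. BoN is not almost universal on it.*

An adjacency row has entropy about $nh(p)$. Truncated EASE is therefore an optimal code up to a constant factor at every precision in (1). The proof is in Appendix A.3.

### 4.3 On arbitrary bases and adversarial errors

We next consider the plain matrix $Z_k$, with no separately stored degrees or eigenvalues. It may be rotated arbitrarily and then perturbed.

**Theorem 3.** *(a) Let $k\ge Cnh(p)/\log n$. W.h.p., every graph $G'\ne G$ of maximum degree at most $2pn$ satisfies*
$$\|Z_kZ_k^{\mathrm T}-Z_k'Z_k'^{\mathrm T}\|>n^{-5}.$$
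*Consequently, there is a family $\mathcal S$ of probability $1-o(1)$ such that, for every invariant $f$ and $\varepsilon>0$, one BoN network satisfies*
$$|\mathrm{BoN}(Z_kQ+E)-f(G)|<\varepsilon$$
*for all $G\in\mathcal S$, all $Q\in O(k)$ and all $\|E\|\le n^{-6}$.*

*(b) Let $s\ge1$ and $k\le nh(p)/(10s\log n)$. Every family of probability at least $1/2$ contains non-isomorphic graphs with $\|Z_k-Z_k'\|_{\mathrm F}\le n^{-s}$.*

At $p=1/2$ the degree restriction is vacuous, and the threshold is $\Theta(n/\log n)$. At $p=n^{-a}$ with fixed $0<a\le1/1000$, the threshold is of the order of the average degree. The proof is in Appendix A.4.

### 4.4 The worst case

**Theorem 4.** *For every large $m$ there are non-isomorphic connected regular graphs on $n=49m$ vertices that have the same $Z_{n-24}$ in suitable eigenbases. Both satisfy $\lambda_{n-24}>\lambda_{n-23}$.*

Universality on all graphs thus needs all but a bounded number of eigenvectors, even at infinite precision. The construction is in Appendix A.5.

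## 5 Conclusion

On almost all graphs, a Bag-of-Nodes network can trade eigenvectors for bits at a constant exchange rate, and can discard all but a vanishing fraction of the spectrum. These results concern expressive power and are asymptotic. We have not optimized the constants, we do not bound the network size, and our decoder is an exhaustive search. We do not settle whether the same law holds for $b\gg\log n$ or for much sparser graphs.

## References

Anonymous. Universal Graph Neural Networks without Message Passing. Manuscript under double-blind review.

L. Benigni and P. Lopatto. Quantitative eigenvector universality for generalized Wigner matrices. arXiv:2606.06419, 2026.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford, 2013.

P. Bourgade and H.-T. Yau. The eigenvector moment flow and local quantum unique ergodicity. *Comm. Math. Phys.*, 2017.

E. Candès and T. Tao. Decoding by linear programming. *IEEE Trans. Inf. Theory*, 2005.

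S. Dasgupta and A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Struct. Algorithms*, 2003.

C. Davis and W. Kahan. The rotation of eigenvectors by a perturbation III. *SIAM J. Numer. Anal.*, 1970.

Y. De Castro, T. Espinasse, and P. Rochet. Reconstructing undirected graphs from eigenspaces. *JMLR*, 2017.

L. Erdős, A. Knowles, H.-T. Yau, and J. Yin. Spectral statistics of Erdős–Rényi graphs I: Local semicircle law. *Ann. Probab.*, 2013.

J. Flora, M. Black, W.-K. Wong, and A. Nayyeri. Understanding truncated positional encodings for graph neural networks. In *ICML*, 2026.

A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.

F. Gamboa, J. Nagel, and A. Rouault. Sum rules via large deviations. *J. Funct. Anal.*, 2016.

A. Guionnet and J. Husson. Large deviations for the largest eigenvalue of Rademacher matrices. *Ann. Probab.*, 2020.

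T. Nguyen-Cong, T.-S. Hy, and T. N. Dinh. Spectral embeddings leak graph topology. arXiv:2604.21094, 2026.

M. Rudelson and R. Vershynin. The Littlewood–Offord problem and invertibility of random matrices. *Adv. Math.*, 2008.

M. Rudelson and R. Vershynin. No-gaps delocalization for general random matrices. *Geom. Funct. Anal.*, 2016.

R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.

Z. Xiang. Almost all graphs are determined by their generalized spectrum. arXiv:2610.11047, 2026.

M. Zaheer et al. Deep Sets. In *NeurIPS*, 2017.

## A Proofs

### A.1 Notation and standard facts

Put $\sigma=\sqrt{p(1-p)}$ and $\kappa=1/(\sigma\sqrt n)$. Let $W$ have zero diagonal and $W_{ij}=\kappa(A_{ij}-p)$ for $i\ne j$. Define
$$J=I-\mathbf 1\mathbf 1^{\mathrm T}/n,\qquad V=JWJ,\qquad \beta=\kappa pn,\qquad N=\beta(\hat A-I-u_1u_1^{\mathrm T}).$$
Let $\mu$ be the semicircle law on $[-2,2]$. Write $\Pi_a(M)$ for the spectral projector of $M$ on $[a,\infty)$. We use the following results.

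**(F1)** With probability $1-O(1/n)$, $\|W\|\le3$ and $\operatorname{rank}\Pi_a(V)=n\mu[a,\infty)+O(n^{3/4})$ for all $a$. This follows from Erdős et al. (2013, Theorem 2.12, Remark 2.15 and Lemma 4.3). Removing their random diagonal changes the matrix by at most $\kappa$ in norm, and $V-W$ has rank at most two.

**(F2)** For symmetric $M,M'$, a unit vector $x$ and $s>0$,
$$\|\Pi_{a+s}(M')x\|\le\|\Pi_a(M)x\|+\|M-M'\|/s$$
(Davis & Kahan, 1970).

**(F3)** Let $F$ be a function of independent bits. Suppose that, at every point, the squared changes under single flips sum to at most $L^2$. Then $\mathbb P(|F-\mathbb EF|>s)\le2e^{-s^2/(2L^2)}$ (Boucheron et al., 2013, Theorem 6.7).

**(F4)** Let $\theta$ be uniform on the unit sphere of a space of dimension at most $n$, and let $P$ project onto an $m$-dimensional subspace of it. Then $\mathbb P(\|P\theta\|\le s)\le(s\sqrt{en/m})^m$ (Dasgupta & Gupta, 2003, Lemma 2.2).

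**(F5)** Consider a matrix with at most $n$ rows and columns and independent centered entries, possibly subject to symmetry. If the entries are bounded by $K$ and have variance at most $\nu$, then w.h.p. its norm is both $O(K\sqrt n)$ and $O(\sqrt{n\nu\log n}+K\log n)$ (Vershynin, 2018, Theorems 4.4.5 and 5.4.1).

Let $\mathcal G_0$ be the event that (F1) holds and
$$|d_i/(pn)-1|\le n^{-0.45}\quad\text{for all }i.\tag{2}$$
By Chernoff's bound, $\mathcal G_0$ holds w.h.p.

**Lemma 1.** *On $\mathcal G_0$, $\|N-V\|=O(n^{-0.45})$. In particular $\|N\|\le4$, and $\lambda_j=1+o(1)$ for $j\ge2$. Also $|N_{ij}|\le2\kappa$.*

*Proof.* Let $o=\mathbf 1/\sqrt n$ and $M=A-Aoo^{\mathrm T}A/(o^{\mathrm T}Ao)$, so that $N=\beta D^{-1/2}MD^{-1/2}$. Write $A=pn\,oo^{\mathrm T}+X$ with $X=W/\kappa-pI$. Since $Mo=0$,
$$M=JMJ=JXJ-\frac{JXoo^{\mathrm T}XJ}{o^{\mathrm T}Ao}.$$
We have $\|X\|^2=O(pn)$ and $o^{\mathrm T}Ao\sim pn$, so $\|\kappa M-V\|=O(\kappa)$. The norm bound now follows from (2). The eigenvalue claim follows because $\beta\to\infty$. The entry bound follows from $M_{ij}=A_{ij}-d_id_j/\sum_ld_l$. □

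### A.2 Proof of Theorem 1

Define $\ell$ by $\mu[2-\ell,2]=\alpha/2$. Then $\ell<1$ and $\ell\asymp\alpha^{2/3}$. Put $t=9n^{4/5}$ and
$$\mathcal E_T=\operatorname{span}\{\mathbf 1,\ e_i,\ We_i: i\in T\}.$$
This space depends only on the rows of $W$ indexed by $T$. Lemma 2 handles vectors inside such spaces, and Lemma 3 lets us rotate the remaining part of $x$.

**Lemma 2.** *There is $c_1\in(0,1]$ such that w.h.p., for all $|T|\le t$ and all $y\in\mathcal E_T$ with $y\perp\mathbf 1$,*
$$\|\Pi_{2-\ell/2}(V)y\|\ge c_1\alpha^2\|y\|.$$

*Proof.* Fix a smooth $\chi$ with values in $[0,1]$, supported in $[0,1/2]$ and equal to $1$ on $[1/8,1/4]$. For $m=0,1,2$ put $g_m(s)=s^m\chi((2-s)/\ell)$. These functions have bounded total variation, and $\int(|\omega|+\omega^2)|\hat g_m(\omega)|\,d\omega\le C\ell^{-2}$.

*Concentration.* Fix a unit vector $u$ with at most $t$ nonzero entries. Flipping the pair $ij$ adds $B=\pm\kappa J(e_ie_j^{\mathrm T}+e_je_i^{\mathrm T})J$ to $V$. With $X=\mathrm i\omega V$ and $Y=\mathrm i\omega B$, Duhamel's formula gives
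$$e^{X+Y}-e^X=\int_0^1e^{(1-s)X}Ye^{sX}ds+\int_0^1\!\!\int_0^se^{(1-s)X}Ye^{(s-r)(X+Y)}Ye^{rX}dr\,ds.$$
The vectors $q=Je^{(1-s)X}u$ and $q'=Je^{sX}u$ have norm at most one and do not depend on $ij$. In the quadratic form at $u$, the two integrands are bounded by
$$|\omega|\kappa(|q_iq'_j|+|q_jq'_i|)\quad\text{and}\quad\omega^2\kappa^2(|q_i|^2+|q_j|^2)^{1/2}.$$
Their Euclidean norms over all pairs are at most $2|\omega|\kappa$ and $\omega^2\kappa^2\sqrt n$. By Fourier inversion and Minkowski's inequality, (F3) applies to $F=u^{\mathrm T}g_m(V)u$ with
$$L\le C\ell^{-2}\sigma^{-2}n^{-1/2}\le n^{-0.49}.$$
Hence $|F-\mathbb EF|\le n^{-1/15}$ except with probability $2\exp(-n^{0.84})$.

The matrix $\mathbb Eg_m(V)$ has norm at most four and commutes with all permutations. It is therefore a bounded combination of $I$ and $\mathbf 1\mathbf 1^{\mathrm T}/n$. Its trace is given by (F1), and $\langle u,\mathbf 1\rangle^2\le t$, so $\mathbb EF=\int g_m\,d\mu+O(n^{-1/5})$.

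Take a $1/4$-net of the unit sphere on each support of size at most $t$. These nets have $\exp(O(t\log n))$ points in total. Thus w.h.p. every principal submatrix of $g_m(V)-(\int g_m\,d\mu)I$ of size at most $t$ has norm $O(n^{-1/15})$.

*Lower bound.* Assume this event and $\mathcal G_0$. Write $y=J(a+Wa')$ with $a,a'$ supported on $T$, and put $K^2=\|a\|^2+\|a'\|^2$. Then $\|y\|\le4K$ and $\|y-(a+Va')\|=O(K\sqrt{t/n})$. Moreover,
$$\begin{aligned}\|\Pi_{2-\ell/2}(V)(a+Va')\|^2&\ge(a+Va')^{\mathrm T}g_0(V)(a+Va')\\&=\int g_0(s)\|a+sa'\|^2d\mu(s)+O(n^{-1/15}K^2).\end{aligned}$$
On $I_0=[2-\ell/4,2-\ell/8]$ we have $g_0=1$, and $\mu$ has density at least $c\sqrt\ell$. If $s_0$ is the midpoint of $I_0$, then
$$\int_{I_0}\|a+sa'\|^2ds=|I_0|\,\|a+s_0a'\|^2+\frac{|I_0|^3}{12}\|a'\|^2\ge c\ell^3K^2.$$
The main term is thus at least $c\alpha^{7/3}K^2$. Both errors are negligible because $\alpha\ge n^{-1/1000}$. So $\|\Pi_{2-\ell/2}(V)y\|\ge c\alpha^{7/6}K\ge c_1\alpha^2\|y\|$. □

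Fix $T$ and the rows of $W$ indexed by $T$, and let $\mathbb P_T$ be the conditional law. Call a pair *free* if both its ends lie outside $T$. Put $\epsilon=n^{-1/30}$.

**Lemma 3 (approximate reflection invariance).** *Let $v\in\mathcal E_T^\perp$ be a unit vector with $\|v\|_\infty\le n^{-1/3}$, and let $H=I-2vv^{\mathrm T}$. Let $\mathcal A$ be a set of matrices in the support of $\mathbb P_T$, each satisfying $\|W\|\le3$ and $\|Wv\|_\infty\le n^{-1/3}$. Then*
$$\mathbb P_T(\mathcal A)\le e^{C\epsilon n}\,\mathbb P_T(\mathcal A'),$$
*where $\mathcal A'=\{W':\|W'-HWH\|\le5\epsilon\text{ for some }W\in\mathcal A\}$.*

*Proof.* Let $\mathcal L=\{y:y_T=0,\ y\perp v\}$. For every $W$ in the support, $w(W)=(I-vv^{\mathrm T})Wv$ lies in $\mathcal L$. For $y\in\mathcal L$ put $\Delta_y=-2(vy^{\mathrm T}+yv^{\mathrm T})$. Then
$$HWH=W+\Delta_{w(W)},\quad\Delta_yv=-2y,\quad\|\Delta_y\|=2\|y\|,\quad\|\Delta_y\|_{\mathrm F}^2=8\|y\|^2.$$

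*Imitating the reflection by resampling.* Let $\varphi$ be the centered Gaussian density on $\mathcal L$ with covariance $(\epsilon^2/n)I$. Given $W\in\mathcal A$, draw $y$ with density $\varphi(y-w(W))$. Since $\|w(W)\|_\infty\le4n^{-1/3}$, w.h.p.
$$\|y-w(W)\|\le2\epsilon,\qquad\|y\|\le4,\qquad\|y\|_\infty\le5n^{-1/3}.\tag{3}$$
For such $y$, the entries of $\Delta=\Delta_y$ are at most $20n^{-2/3}$ in absolute value.

Select each free pair independently with probability $r=n^{-1/7}$. Redraw each selected pair with edge probability $p+\Delta_{ij}/(\kappa r)$. This is a probability because the correction is at most $10n^{-1/42}\le p$. Call the result $W'$ and the transition kernel $K_y(W,W')$.

On free pairs, the conditional mean of $W'_{ij}$ is $(1-r)W_{ij}+\Delta_{ij}$, and $\Delta$ vanishes on the rows in $T$. So the conditional mean of $W'$ is within $3r+20n^{-2/3}$ of $W+\Delta$. The centered entries are bounded by $\kappa$ and have variance at most $r\kappa^2$. Since $\sqrt{r\log n}/\sigma=o(n^{-1/15})$, (F5) gives w.h.p.
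$$\|W'-W-\Delta_y\|\le\epsilon^2.\tag{4}$$

Call $(W,y,W')$ *good* if $W\in\mathcal A$ and (3) and (4) hold. For every $W\in\mathcal A$, the triple is good with probability at least $1/2$. A good triple has $W'\in\mathcal A'$ and $\|W'\|\le4$. Also, $y+w(W')$ is within $\epsilon^2$ of $w(W)-y$. Consequently,
$$\|y+w(W')\|\le3\epsilon,\qquad\varphi(y-w(W))\le e^{3\epsilon n}\varphi(y+w(W')).\tag{5}$$

*Cost of the resampling.* For fixed $y$, the kernel $K_y$ maps $\mathbb P_T$ to the product measure with edge probabilities $p+\Delta_{ij}/\kappa$. Checking the two values of each entry gives
$$\sum_W\mathbb P_T(W)K_y(W,W')=\mathbb P_T(W')\prod_{\text{free}}(1+s_{ij}),\qquad s_{ij}=n\Delta_{ij}W'_{ij}.\tag{6}$$
Suppose that $(y,W')$ occurs in a good triple. Then $|s_{ij}|\le20n^{-1/6}/\sigma\le\epsilon$, and by (5),
$$\sum_{\text{free}}s_{ij}=\frac n2\langle\Delta,W'\rangle=-2n\langle y,w(W')\rangle=2n\|y\|^2+O(\epsilon n).$$
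Off the diagonal we have the identity $(W'_{ij})^2=1/n+(1-2p)\kappa W'_{ij}$. With $\circ$ denoting the entrywise product,
$$\Delta\circ\Delta=4\big[(v\circ v)(y\circ y)^{\mathrm T}+(y\circ y)(v\circ v)^{\mathrm T}+2(v\circ y)(v\circ y)^{\mathrm T}\big].$$
Each vector here has norm $O(n^{-1/3})$. Hence both $\langle\Delta\circ\Delta,W'\rangle$ and $\sum_i\Delta_{ii}^2$ are $O(n^{-2/3})$, and
$$\sum_{\text{free}}s_{ij}^2=\frac n2\|\Delta\|_{\mathrm F}^2+O(\kappa n^{4/3})=4n\|y\|^2+O(\epsilon n).$$
Now use $\log(1+s)\le s-s^2/2+\epsilon s^2$ for $|s|\le\epsilon$. The leading terms cancel, so the product in (6) is at most $e^{C\epsilon n}$.

*Summing.* We have
$$\tfrac12\mathbb P_T(\mathcal A)\le\sum_{W,W'}\int_{\mathcal L}\mathbf 1_{\text{good}}\,\mathbb P_T(W)\,\varphi(y-w(W))\,K_y(W,W')\,dy.$$
Apply (5), and then sum over $W$ using (6). The right side is at most
$$e^{C\epsilon n}\sum_{W'\in\mathcal A'}\mathbb P_T(W')\int_{\mathcal L}\varphi(y+w(W'))\,dy=e^{C\epsilon n}\,\mathbb P_T(\mathcal A').\qquad\square$$

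*Proof of Theorem 1.* Let $\mathcal G$ be the intersection of $\mathcal G_0$ with the event of Lemma 2. We may assume $\eta\le c_1\alpha^2/4$, since otherwise the claim is trivial for large $C$.

*Step 1: pass to $V$.* Suppose that $\mathcal G$ holds and $\|P_kx\|\le\eta$. By (F1) and Lemma 1, $\Pi_{2-\ell}(N)$ has rank $k/2+O(n^{3/4})<k-1$. Its range therefore lies in that of $P_k$. By (F2),
$$\|\Pi_{2-\ell/2}(V)x\|\le2\eta.\tag{7}$$

*Step 2: extract a spread part of $x$.* Put $\tau=n^{-2/5}$, and let $z_T$ be the projection of $x$ on $\mathcal E_T^\perp$. Start with $T=\emptyset$. While some $i$ has $|\langle z_T,e_i\rangle|>\tau$ or $|\langle z_T,We_i\rangle|>\tau$, add $i$ to $T$. As $\|We_i\|\le3$, each addition lowers $\|z_T\|^2$ by at least $\tau^2/9$. The process thus stops with $|T|\le t$.

Put $\rho=\|z_T\|$. Lemma 2 applied to $x-z_T$, together with (7), gives $2\eta\ge c_1\alpha^2(1-\rho)-\rho$. Therefore
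$$\rho\ge c_1\alpha^2/4,\qquad\|z_T\|_\infty\le\tau,\qquad\|Wz_T\|_\infty\le\tau.\tag{8}$$
For each deterministic $T$ with $|T|\le t$, let $\mathcal A_T$ be the event that $\mathcal G$, (7) and (8) hold. It suffices to bound $\sum_T\mathbb P(\mathcal A_T)$.

*Step 3: randomize the spread part.* Condition on the rows in $T$. This fixes $\mathcal E_T$, $z=z_T$ and $\rho$, and we may assume the first two conditions in (8). Draw an independent uniform unit vector $\theta\in\mathcal E_T^\perp$, and put
$$v=\frac{z/\rho-\theta}{\|z/\rho-\theta\|}.$$
The reflection $H=I-2vv^{\mathrm T}$ commutes with $J$, and $Hx=(x-z)+\rho\theta$.

For each $W\in\mathcal A_T$, concentration on the sphere shows that, with probability at least $1/2$,
$$\|z/\rho-\theta\|\ge1,\qquad\|\theta\|_\infty\le\tau,\qquad\|W\theta\|_\infty\le\tau.$$
In that case $\|v\|_\infty$ and $\|Wv\|_\infty$ are at most $2\tau/\rho\le n^{-1/3}$. For each $\theta$ with $\|v\|_\infty\le n^{-1/3}$, apply Lemma 3 to $\mathcal A_T\cap\{\|Wv\|_\infty\le n^{-1/3}\}$. Averaging over $\theta$ gives
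$$\mathbb P_T(\mathcal A_T)\le2e^{C\epsilon n}\,\mathbb P_{T,\theta}\big(\|W-HW_0H\|\le5\epsilon\text{ for some }W_0\in\mathcal A_T\big).\tag{9}$$

*Step 4: use the randomness of $\theta$.* On the event in (9), $\|V-HV_0H\|\le5\epsilon$, where $V_0=JW_0J$. By (F2) and (7) for $V_0$,
$$\|\Pi_{2-\ell/4}(V)Hx\|\le2\eta+20\epsilon/\ell\le3\eta.$$
Weyl's inequality and (F1) for $V_0$ give
$$\operatorname{rank}\Pi_{2-\ell/4}(V)\ge\operatorname{rank}\Pi_{2-\ell/8}(V_0)\ge2c_2k$$
for an absolute $c_2>0$. Since $\dim\mathcal E_T\le2t+1=o(k)$, the range of $\Pi_{2-\ell/4}(V)$ contains a subspace of $\mathcal E_T^\perp$ of dimension $m=\lceil c_2k\rceil$. Choose it as a function of $W$ alone, and let $P$ be its projector. Then $PHx=\rho P\theta$, so $\|P\theta\|\le3\eta/\rho$.

In (9), $W$ and $\theta$ are independent. By (F4) and (8), the probability on the right is at most $(C\eta/\alpha^{5/2})^m$. The prefactor in (9) and the number of sets $T$ together contribute $\exp(O(n^{29/30}))\le2^m$. This proves the theorem. □

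*Proof of Corollary 1.* Since $\|P_ky\|$ increases with $k$, take $k=\lceil C_0nh(p)/b\rceil$ with $C_0$ large. By (1) and $h(p)\ge h(n^{-1/1000})$,
$$\max(n^{-1/1000},\,p/\log n)\le\alpha\le1/4.$$
Take $\eta=2^{-b/40}\ge n^{-1/40}$. Then (1) gives $C\eta/\alpha^3\le2^{-b/80}$, so the bound in Theorem 1 is at most $e^{-5nh(p)}$ for large $C_0$.

There are at most $e^{2nh(p)}$ sets of size at most $2pn$. For $p\le1/4$ this follows from $h(2p)\le2h(p)$, and otherwise from $2\le e^{2h(p)}$. Take a union bound over the nonzero vectors $\mathbf 1_{S'}/|S'|-\mathbf 1_S/|S|$, all of which are orthogonal to $\mathbf 1$. Finally use $\sqrt{pn}\,D^{-1/2}=I+O(n^{-0.45})$. □

### A.3 Proof of Theorem 2

*Proof.* (a) Fix $G\in\mathcal G_0$ satisfying Corollary 1, and fix its eigenbasis. The matrix $\Xi=\tilde U-U$ has independent centered entries bounded by $2^{-b}/\sqrt n$. Its rows $\Xi_i$ have norm at most $2^{-b}$, and the rows $\tilde U_i$ have norm at most two. By (F5), w.h.p. $\|\Xi\|\le C2^{-b}$.

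Put $\Theta=\beta(\Lambda-I)$ and $\tilde\Theta=\beta(\tilde\Lambda-I)$. Then $NU=U\Theta$, $\|\Theta\|\le4$ and $\|\Theta-\tilde\Theta\|\le n^{-5/2}$. Define
$$R=N\tilde U-\tilde U\tilde\Theta=N\Xi-\Xi\Theta+\tilde U(\Theta-\tilde\Theta).$$
For $i\ne j$,
$$(R\tilde U^{\mathrm T})_{ij}=\sum_lN_{il}\langle\Xi_l,\tilde U_j\rangle-\langle\Xi_i,\tilde U_j\Theta\rangle+O(n^{-5/2}).$$
The term $l=j$ is $O(\kappa2^{-b})$ by Lemma 1. Given $\Xi_j$, the other inner products combine into a linear form in the remaining entries of $\Xi$, with coefficient norm at most 16. Hoeffding's inequality and a union bound give, w.h.p.,
$$\max_{i\ne j}|(R\tilde U^{\mathrm T})_{ij}|\le C\kappa2^{-b}\sqrt{\log n}.\tag{10}$$

Let $G'\ne G$ have the same degrees, and put $B=\beta(\hat A(G')-\hat A(G))$. This matrix is symmetric, has zero diagonal, and satisfies $Bu_1=0$. Its nonzero entries have size $(1+o(1))\kappa$, so
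$$\sum_{i,j}|B_{ij}|\le2\|B\|_{\mathrm F}^2/\kappa.\tag{11}$$
Each row of $B$ is a multiple of a vector in Corollary 1. Hence
$$\|B\tilde U\|_{\mathrm F}\ge\|BP_k\|_{\mathrm F}-\|\Xi\|\,\|B\|_{\mathrm F}\ge\tfrac14\,2^{-b/40}\|B\|_{\mathrm F}.$$

After multiplication by $\beta$, the residual of $G'$ in the objective is $R+u_1u_1^{\mathrm T}\tilde U+B\tilde U$. Its last two terms are orthogonal. By (10) and (11), its squared norm exceeds that of the residual of $G$ by
$$\|B\tilde U\|_{\mathrm F}^2+2\langle B,R\tilde U^{\mathrm T}\rangle\ge\Big(\tfrac1{16}2^{-b/20}-C2^{-b}\sqrt{\log n}\Big)\|B\|_{\mathrm F}^2.$$
This is positive by (1), so $G$ is the unique minimizer.

Given $f$, assign to an encoding the value of $f$ at the minimizer if it is unique, and zero otherwise. This is a row-permutation-invariant function on a finite set, so BoN networks approximate it.

(b) A graph satisfying (2) has $(1+o(1))pn^2/2$ edges, and hence probability $\exp(-(1+o(1))n^2h(p)/2)$. Since $\log n!=o(n^2h(p))$,
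$$\text{each isomorphism class satisfying (2) has probability at most }e^{-0.4n^2h(p)}.\tag{12}$$
Each column of $2^b\sqrt n\,\tilde U$ is an integer vector of norm at most $(2^b+1)\sqrt n$. By a volume bound there are at most $(C2^b)^n$ of these. The number of encodings is thus at most $\exp(Cnkb+Cn\log n)$, which is at most $e^{0.3n^2h(p)}$ for small $c$.

A decoder can output only this many classes, so by (12) it succeeds with probability $o(1)$. To rule out almost universality, let $f$ assign distinct integers to the isomorphism classes and take $\varepsilon=1/3$. □

### A.4 Proof of Theorem 3

*Proof.* (a) Assume $\mathcal G_0$ and Corollary 1 with $b=\log_2n$. Put $M=Z_kZ_k^{\mathrm T}$ and $M'=Z'_kZ_k'^{\mathrm T}$, and suppose $\|M-M'\|\le\delta=n^{-5}$.

By Lemma 1 and Weyl's inequality, $M'$ has only one eigenvalue above $3/2$. As $k\ge2$, the eigenvalue $2$ of $\hat A'$ is simple. The Davis–Kahan theorem gives $\|u_1u_1^{\mathrm T}-u_1'u_1'^{\mathrm T}\|\le C\delta<n^{-4}$. The diagonal entries of these projectors are $d_i/\sum_ld_l$ and $d_i'/\sum_ld_l'$. They are fractions with denominators at most $n^2$, so they are equal. Thus $D'$ is a multiple of $D$, and
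$$\hat A'-\hat A=D^{1/2}(D'^{-1}A'-D^{-1}A)D^{-1/2}.$$
If $G'\ne G$, some row of this matrix has norm at least $1/(2n)$. That row is a multiple of a vector in Corollary 1, so
$$\|(\hat A'-\hat A)P_k\|\ge\tfrac14n^{-1-1/40}.$$
On the other hand, $\hat AM=M^2$ and $\hat A'M'=M'^2$ give
$$\|(\hat A'-\hat A)M\|=\|\hat A'(M-M')+M'^2-M^2\|\le6\delta.$$
Since $\lambda_k\ge1/2$, this yields $\|(\hat A'-\hat A)P_k\|\le12\delta$, a contradiction.

Let $\mathcal S$ consist of the graphs that satisfy (2) and have this separation property for all eigenbases. It is closed under relabelling. For $G\in\mathcal S$, let $K_G$ be the compact set of all allowed inputs $Y=Z_kQ+E$, over all eigenbases. Each satisfies $\|YY^{\mathrm T}-Z_kZ_k^{\mathrm T}\|\le3n^{-6}$, so the sets $K_G$ are pairwise disjoint. The function equal to $f(G)$ on $K_G$ is therefore continuous and invariant on their union, and BoN networks approximate it uniformly.

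(b) Since $\hat A_{ii}=1$, the entries of $Z_k$ lie in $[-1,1]$. Partition $[-1,1]^{n\times k}$ into cells of side at most $n^{-s-1}$. Each has Frobenius diameter at most $n^{-s}$, and the number of cells needed is at most
$$(3n^{s+1})^{nk}\le e^{3snk\log n}\le e^{0.3n^2h(p)}.$$
By (12), the family meets at least $\frac13e^{0.4n^2h(p)}$ isomorphism classes. Two non-isomorphic members therefore have embeddings in the same cell. □

### A.5 Proof of Theorem 4

*Proof.* On the board $\mathbb Z_7^2$, let $Q$ be the set of queen moves: the 24 nonzero multiples of $(1,0),(0,1),(1,1),(1,-1)$. Split the knight moves into
$$K=\{\pm(1,2),\pm(2,-1)\},\qquad K'=\{\pm(2,1),\pm(1,-2)\}.$$
Both sets are disjoint from $Q$. Let $B$ and $B'$ be the adjacency matrices of the Cayley graphs of $Q\cup K$ and $Q\cup K'$. Both are diagonalized by the characters $x\mapsto e^{2\pi\mathrm i\,\xi\cdot x/7}$.

- For $\xi=0$, both eigenvalues are 28.
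- For $\xi\in Q$, the queen moves contribute $3$. The sets $\xi\cdot K$ and $\xi\cdot K'$ coincide, being a nonzero multiple of $\{\pm1,\pm2\}$ or of $\{\pm1,\pm3\}$. A sum of four such roots of unity equals $-1$ minus the other two nontrivial roots, so it exceeds $-3$. The two eigenvalues are therefore equal and positive.
- For the remaining 24 values of $\xi$, the queen moves contribute $-4$. The knight moves contribute less than $4$, since each of $K$ and $K'$ generates $\mathbb Z_7^2$. Both eigenvalues are negative.

For large $m$, choose 49 pairwise non-isomorphic 2-regular graphs $F_x$ on $m$ vertices. Replace each square $x$ by $F_x$, and join two blocks completely when their squares are adjacent. This turns $B$ and $B'$ into connected $(28m+2)$-regular graphs $G$ and $G'$.

On vectors that are constant on blocks, a base eigenvalue $\nu$ becomes $m\nu+2$. On vectors with zero block sums, both adjacency matrices act as that of $\bigsqcup_xF_x$, with spectrum in $[-2,2]$. For large $m$, the 24 negative base eigenvalues therefore give the 24 strictly smallest eigenvalues. They correspond to the same 24-dimensional subspace in both graphs, and the two matrices agree on its orthogonal complement. By regularity the same holds for $\hat A$ and $\hat A'$, so we can take $Z_{n-24}=Z'_{n-24}$.

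The neighborhoods of two vertices in one block differ in at most four vertices. For vertices in different blocks they differ in at least $m-2$, because the nonsingular matrices $B$ and $B'$ each have pairwise distinct rows. An isomorphism from $G$ to $G'$ must therefore map blocks to blocks. Since the $F_x$ are pairwise non-isomorphic, it maps each block to itself. This forces $B=B'$, contradicting $K\ne K'$. □
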